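# Adaptive Gradient Methods Can Diverge under Interpolation (if you do a line-search)

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth, convex problems that satisfy interpolation, SGD with a stochastic line-search or Polyak step-size converges without any cap on the step-size. We ask whether this remains true with the AdaGrad or AMSGrad preconditioner, whose existing analysis assumes bounded iterates. It does not. We give a consistent $5\times5$ linear system on which both methods, with either step-size rule, diverge from an open set of initializations for *every* sampling order that keeps visiting all five equations. Under random sampling, the divergence is almost surely exponential. We also find the exact dimension at which the guarantee breaks: the expected suboptimality is $O(1/T)$ on all problems with $d\le3$, and can grow exponentially when $d\ge4$. A cap $\eta_{\max}$ only limits the damage. On nearly orthonormal data, the loss still climbs from $1/2$ to $\Omega(\eta_{\max}^2)$ within one epoch. Finally, we show that anchoring the update at the initial point restores an $O(1/T)$ rate in every dimension, with no cap and no boundedness assumption.

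## 1 Introduction

Two common ways to reduce the tuning of SGD are to adapt the preconditioner and to adapt the step-size. AdaGrad (Duchi et al., 2011) and AMSGrad (Reddi et al., 2018) do the first. The stochastic line-search (SLS) of Vaswani et al. (2019) and the stochastic Polyak step-size (SPS) of Loizou et al. (2021) do the second. Vaswani et al. (2020) combined the two by applying these rules along the preconditioned direction. They proved $O(1/T)$ rates under interpolation, and reported consistent empirical gains.

Their proofs assume that the iterates stay bounded and, for AMSGrad, that the preconditioner does too. They regard bounded iterates as a technical convenience, and remark that the cap on the step-size can be removed under interpolation (their Section 2 and Appendix B). This is plausible, since every step moves closer to the solution in the current metric and the metrics are monotone.

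However, the two mechanisms interfere. With a constant step-size, a large gradient enlarges the preconditioner, which limits how far each coordinate can move. A line-search is invariant to the scale of the preconditioner, so it removes this protection. We therefore ask: *can adding a line-search make AdaGrad diverge on a problem that SGD with the same line-search solves?*

### 1.1 Background and Contributions

**Divergence.** Known failures of these techniques have other causes. Adam can fail because its preconditioner is not monotone (Reddi et al., 2018). Polyak step-sizes can fail when interpolation is violated or the optimal value is underestimated (Orabona and D'Orazio, 2025). Deterministic AdaGrad with any constant step-size converges on smooth convex functions (Traoré and Pauwels, 2021), and the divergent example of Besançon and Le (2026) is not globally smooth. Abdukhakimov et al. (2023) propose uncapped Polyak steps with the AdaGrad preconditioner and leave their analysis open.

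*Contribution.* In Section 3.1, we prove divergence on a strongly convex least-squares problem, with a monotone preconditioner, exact interpolation and known optimal values. To our knowledge, this is the first counterexample for these methods.

**Dependence on the dimension.** The standard theory of projections in a changing metric assumes that the relative increases of the metric are summable (Combettes and Vũ, 2013). Here they are produced by the iterates themselves, so this cannot be taken for granted.

*Contribution.* In Section 3.2, we show that the $O(1/T)$ rate in expectation holds without boundedness assumptions if and only if $d\le3$.

**Sensitivity to the cap.** Implementations impose $\eta_k\le\eta_{\max}$, with the intention that any large value will do.

*Contribution.* In Section 4, we show that the loss can grow exponentially until it reaches order $\eta_{\max}^2$, even when the data matrix is arbitrarily close to the identity.

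**An anchored update.** On unbounded domains, dual averaging (Nesterov, 2009) copes with a changing metric better than mirror descent (Orabona and Pál, 2018; Fang et al., 2022).

*Contribution.* In Section 5, we use this idea to obtain an unconditional rate for both preconditioners and both step-size rules.

## 2 Problem formulation

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Each $f_i$ is convex and $L$-smooth, and all of them are minimized at a common point $w^*$. An *order* is a sequence of indices $(i_k)_{k\ge1}$, and *random sampling* means that they are independent and uniform. We write
$$g_k=\nabla f_{i_k}(w_k),\qquad h_k=f_{i_k}(w_k)-f_{i_k}(w^*),\qquad \bar w_T=\tfrac1T\textstyle\sum_{k\le T}w_k,\qquad f^*=f(w^*).$$
Convexity gives $\langle g_k,w_k-w^*\rangle\ge h_k$, and smoothness gives $\|g_k\|^2\le2Lh_k$. Under random sampling, Jensen's inequality gives $\mathbb E[f(\bar w_T)-f^*]\le\frac1T\mathbb E\sum_{k\le T}h_k$.

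We study the update without momentum,
$$w_{k+1}=w_k-\eta_kA_k^{-1}g_k,\qquad A_{k,j}=\epsilon+\Big(\max_{t\le k}\sum_{s\le t}\beta_2^{\,t-s}g_{s,j}^2\Big)^{1/2}. \tag{1}$$
Here $A_k$ is diagonal with entries $A_{k,j}$, $\epsilon>0$ and $A_0=\epsilon I$. The case $\beta_2=1$ is AdaGrad. The case $\beta_2\in[0,1)$ is AMSGrad without bias correction, with the factor $\sqrt{1-\beta_2}$ absorbed into $\epsilon$ and the step-size. All our results hold for every $\beta_2\in[0,1]$. The entries are non-decreasing in $k$, and
$$\max_{s\le k}|g_{s,j}|\ \le\ A_{k,j}\ \le\ \bar A_{k,j}:=\epsilon+\Big(\sum_{s\le k}g_{s,j}^2\Big)^{1/2}. \tag{2}$$

**Armijo SLS** takes $c\in[\frac12,1)$ and returns a step-size satisfying
$$f_{i_k}(w_k-\eta_kA_k^{-1}g_k)\le f_{i_k}(w_k)-c\,\eta_k\|g_k\|^2_{A_k^{-1}}.$$
To allow for backtracking, we only require $\eta_k$ to be at least $\gamma\in(0,1]$ times the largest such step-size. **Armijo SPS** takes $c\ge\frac12$ and sets $\eta_k=h_k/(c\|g_k\|^2_{A_k^{-1}})$. If $g_k=0$, we set $\eta_k=0$. There is no cap, except in Section 4. For convex problems, Vaswani et al. (2020) use $c=\frac12$ and $c=\frac34$ in the absence of momentum.

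Define
$$(\omega,\bar\omega)=\big(2\gamma(1-c),\,2(1-c)\big)\ \text{ for SLS},\qquad \omega=\bar\omega=\tfrac1{2c}\ \text{ for SPS},\qquad \theta=2-\tfrac1c .$$
Then $0<\omega\le\bar\omega\le1$. When $g_k\neq0$, both rules satisfy (Vaswani et al., 2020, Lemmas 1 and 2)
$$\eta_k\|g_k\|^2_{A_k^{-1}}\le\frac{h_k}{c},\qquad \eta_k\ge\frac{\omega}{L}\min_jA_{k,j}. \tag{3}$$
For $f_i(w)=\frac12\langle x_i,w\rangle^2$, substituting into either rule gives
$$\eta_k=\omega_k\big/\|x_{i_k}\|^2_{A_k^{-1}}\quad\text{with }\omega_k\in[\omega,\bar\omega]. \tag{4}$$
The step then multiplies the sampled residual by $1-\omega_k$. It is a relaxed Kaczmarz projection in the metric $A_k$.

## 3 Divergence with adaptive step-sizes

### 3.1 A five-dimensional linear system

For $\lambda>1$, let $\Lambda_j=\lambda^{5(j-1)}$ for $j\le4$ and $\delta=\lambda^{-7}$. On $\mathbb R^5$, consider
$$f_j(v)=\frac{\Lambda_j}2(v_j-v_{j+1})^2\quad(j=1,\dots,4),\qquad f_5(v)=\frac12(v_5-\delta v_1)^2. \tag{5}$$
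The objective is strongly convex with $w^*=0$. Without a preconditioner, either step-size rule gives a relaxed randomized Kaczmarz method, which converges linearly (cf. Strohmer and Vershynin, 2009).

> **Theorem 1 (Divergence for every order).** Let $c\ge\frac12$, and let $\lambda$ exceed a constant depending only on $\omega$. Run (1) on problem (5) with Armijo SLS or SPS, from any point of
> $$\mathcal W=\{v:\ v_1\ge\lambda^6v_2,\ \ v_2\ge\epsilon,\ \ v_2\ge v_3\ge v_4\ge v_5\ge\delta v_1\}.$$
> For every order in which each example occurs infinitely often, $f(w_T)\to\infty$ and $f(\bar w_T)\to\infty$. Under random sampling, almost surely,
> $$\liminf_{T\to\infty}\frac1T\log f(\bar w_T)\ge\frac{12}{25}\log\lambda .$$

The set $\mathcal W$ has non-empty interior. The theorem covers cyclic sampling, random reshuffling, and orders chosen with full knowledge of the iterates.

To see the mechanism, suppose that $v_1$ is much larger than anything seen so far. A step on $f_1$ creates a gradient that dominates the history of coordinates 1 and 2. Their preconditioner entries become comparable, so $v_2$ receives a constant fraction of $v_1$. The same happens down the chain, which leaves coordinate 5 with an entry about $\lambda^{15}$ times that of coordinate 1.

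In this metric, the cheapest way to satisfy $v_5=\delta v_1$ is to raise $v_1$ to about $v_5/\delta$. The new value again dominates the history, and the cycle repeats. The main work in the proof (Appendix A) is to show that no pattern of intermediate steps, however long, can interrupt it.

### 3.2 The critical dimension

The construction passes a large value through several coordinates. With at most three coordinates, no construction can work.

> **Theorem 2 (Convergence for $d\le3$).** Let $c>\frac12$ and $d\le3$. Set $R=\|w_1-w^*\|$, $q=L^2R^2/\epsilon^2$ and $M=4q(1+2q)/(\theta\omega)$. For every order, (1) with Armijo SLS or SPS satisfies $\|w_k-w^*\|^2\le2e^MR^2$ and $\sum_kh_k\le2e^MLR^2/(\theta\omega)$. Under random sampling,
> $$\mathbb E[f(\bar w_T)-f^*]\le\frac{2e^MLR^2}{\theta\omega\,T}.$$

> **Theorem 3 (Divergence in expectation for $d=4$).** Let $c>\frac12$. For all sufficiently large $\lambda$, there is a consistent least-squares problem with five examples in $\mathbb R^4$, and an initial point, for which (1) with Armijo SLS or SPS and random sampling satisfies
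> $$\mathbb E[f(\bar w_T)-f^*]\ge\frac{\epsilon^2}{100\,T^2}\Big(\frac{\lambda^2}5\Big)^T\quad\text{for all }T.$$

Adding unused coordinates extends Theorem 3 to every $d\ge4$. Hence, for $c>\frac12$, convergence in expectation holds on all smooth, convex, interpolating problems exactly when $d\le3$.

The proof of Theorem 2 divides the squared $A_k$-distance to $w^*$ by $\det A_k$. Liu et al. (2023) use a similar product of diagonal entries for deterministic AdaGrad with a constant step-size. Both proofs are in Appendix B.

## 4 Sensitivity to the step-size cap

Problem (5) is badly conditioned, and its divergence requires unbounded step-sizes. We now take well-conditioned data and replace $\eta_k$ by $\min\{\eta_k,\eta_{\max}\}$, which includes backtracking from $\eta_{\max}$. For $n=d\ge4$, consider the squared hinge loss
$$f_i(w)=\tfrac12\big(1-\langle x_i,w\rangle\big)_+^2,\qquad x_i=e_i-n^{-2}\textstyle\sum_{j\ne i}e_j. \tag{6}$$
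The data matrix $X$ is symmetric, with eigenvalues in $[1-\frac1n,1+\frac1n]$. We have $L\le2$, and $w^*=X^{-1}\mathbf 1$ satisfies $\|w^*\|_\infty\le\frac43$.

Start at $w_1=0$, where $f(w_1)=\frac12$. SGD with either rule never increases $\|w_k-w^*\|$, so its loss stays below $\frac12(\frac{n+1}{n-1})^2<2$.

> **Theorem 4 (Growth up to the cap).** Let $c\ge\frac12$, $\epsilon\le n^{-2}$ and $\eta_{\max}\in(0,\infty]$. Run (1) on problem (6) from $w_1=0$ with capped Armijo SLS or SPS. For every order, with $m_k$ the number of distinct indices among $i_1,\dots,i_k$,
> $$f(w_{k+1})\ge\frac{n-m_k}{32\,n}\min\Big\{\eta_{\max}^2,\ \omega^2\big(1+\tfrac{\omega^2}{16}\big)^{m_k}\Big\}.$$
> Under random sampling, for every even $T\le n/2$,
> $$\mathbb E f(\bar w_T)\ge\frac1{512}\min\Big\{\eta_{\max}^2,\ \omega^2\big(1+\tfrac{\omega^2}{16}\big)^{T/4}\Big\}.$$

For a large cap, the loss thus reaches order $\eta_{\max}^2$ after $O(\omega^{-2}\log(\eta_{\max}/\omega))$ iterations, provided $n$ is at least of this order. Taking $T\approx n/2$ shows that any guarantee of the form $\alpha/T$ must then have $\alpha=\Omega(d\,\eta_{\max}^2)$. This is the dependence on $\eta$ in the bound for AdaGrad with a large *constant* step-size (Vaswani et al., 2020, Theorem 1). In the worst case, the cap needs tuning just as that step-size does.

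During the growth, the preconditioned direction resembles the sign of the feature vector. Sethares et al. (1988) showed that such signed-regressor updates can be unstable. In our example, the growth itself keeps AdaGrad in this regime. The proof is in Appendix C.

## 5 Convergence with an anchored update

The divergence arises because the metric grows while the iterate stays in place, which inflates its distance to the solution. We compensate by moving the iterate towards $w_1$. Let $P_k=A_k+\frac1d\mathrm{Tr}(A_k)I$. Compute $\eta_k$ by Armijo SLS or SPS with $P_{k-1}$ in place of $A_k$, and set
$$w_{k+1}=w_1+P_k^{-1}P_{k-1}\big(w_k-\eta_kP_{k-1}^{-1}g_k-w_1\big). \tag{7}$$
This is dual averaging with weights chosen by the line-search, written in the stabilized form of Fang et al. (2022). It costs $O(d)$ additional time and memory.

> **Theorem 5 (Anchored AdaGrad and AMSGrad).** Let $c>\frac12$ and $D=\|w_1-w^*\|_\infty$. In any dimension and for every order, (7) satisfies $\|w_k-w^*\|^2\le2dD^2$ and
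> $$\sum_kh_k\le\alpha:=\frac{2dLD^2}{\theta\omega}\Big(1+2\log\Big(1+\frac{2LD}{\epsilon\sqrt{\theta\omega}}\Big)\Big).$$
> Under random sampling, $\mathbb E[f(\bar w_T)-f^*]\le\alpha/T$.

Up to the logarithm, this has the form of the optimally tuned AdaGrad bound of Vaswani et al. (2020). Here, however, $D$ is the initial distance, and the method needs no cap, projection or knowledge of $D$ or $L$. The bound does not improve on the worst-case rate of SGD with SLS. The proof is in Appendix D.

## 6 Discussion

For AdaGrad and AMSGrad with uncapped Armijo step-sizes, bounded iterates is a substantive assumption. It holds automatically up to dimension three and can fail from dimension four. Our results do not contradict the conditional theorems of Vaswani et al. (2020). They show that the conditions cannot be dropped.

Our lower bounds do not cover momentum, full-matrix preconditioners, the conservative (non-increasing) step-sizes, or the slowly growing cap used in that paper's experiments. Whether the last of these guarantees convergence is an open question. So is almost sure convergence for $d=4$. We have not optimized the constant $\lambda$, which is very large in our proof, and we report no experiments.

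---

# Supplementary material

Appendix A proves Theorem 1, Appendix B proves Theorems 2 and 3, Appendix C proves Theorem 4, and Appendix D proves Theorem 5. Throughout, $w_{k,j}$ is coordinate $j$ of $w_k$, and step $k$ maps $w_k$ to $w_{k+1}$.

## A Proofs for the five-dimensional system

Fix any $\rho\in(0,\omega/6]$, and take
$$B=4/\omega,\qquad C=4^5B,\qquad \lambda\ge2C/\rho^5. \tag{8}$$
Read indices cyclically, and set $\Lambda_5=1$, $\delta_1=\dots=\delta_4=1$ and $\delta_5=\delta$. The *residual* of example $j$ at $v$ is $v_j-\delta_jv_{j+1}$.

Suppose that step $k$ samples example $j$, with residual $r$. Then $g_k=\Lambda_jr(e_j-\delta_je_{j+1})$. By (4), the only changes are
$$w_{k+1,j}=w_{k,j}-\frac{\varphi_k}{A_{k,j}},\qquad w_{k+1,j+1}=w_{k,j+1}+\frac{\delta_j\varphi_k}{A_{k,j+1}},\qquad \varphi_k=\frac{\omega_kr}{1/A_{k,j}+\delta_j^2/A_{k,j+1}}. \tag{9}$$
If $r\ge0$, the sampled residual becomes $(1-\omega_k)r\ge0$, and no other residual decreases. All residuals are non-negative on $\mathcal W$, so for every $k$,
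$$w_{k,1}\ge w_{k,2}\ge\dots\ge w_{k,5}\ge\delta w_{k,1}\ge0. \tag{10}$$
In particular, *coordinate $j$ decreases only when example $j$ is sampled, and increases only when example $j-1$ is sampled.*

Define the outflow and inflow of coordinate $j$ by
$$F_j(t)=\sum_{k\le t,\ i_k=j}\varphi_k,\qquad I_j(t)=\delta_{j-1}F_{j-1}(t).$$
Split the order into *rounds*. A round that starts after step $t_0$ consists of the times $t_1<\dots<t_5$, where $t_j$ is the first step after $t_{j-1}$ that samples example $j$. The first round has $t_0=0$, and each later round starts after the previous $t_5$.

We say that *step $t$ has scale $V$* if $V\ge\epsilon$ and the following hold:

- **(a)** all coordinates of $w_1,\dots,w_t$, and coordinates $2,\dots,5$ of $w_{t+1}$, are at most $V$;
- **(b)** $F_1(t)\le4BV^2$;
- **(c)** $w_{t+1,1}\ge\lambda^6V$.

> **Proposition 1 (One round).** If $t_0$ has scale $V$, then $w_{k,1}\ge V$ for $t_0<k\le t_5$, and $t_5$ has some scale $V'\ge\lambda^6V$.

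We first derive the theorem from the proposition.

*Proof of Theorem 1.* Since $w_1\in\mathcal W$, step $0$ has scale $w_{1,2}\ge\epsilon$. If $\ell_k$ rounds are completed before step $k$, Proposition 1 gives $w_{k,1}\ge\lambda^{6\ell_k}\epsilon$.

The residuals at any point $v$ sum to $(1-\delta)v_1$, and all weights are at least 1. By Cauchy–Schwarz,
$$f(v)\ge(1-\delta)^2v_1^2/50\ge v_1^2/100. \tag{11}$$
If every example occurs infinitely often, then $\ell_k\to\infty$. Thus $w_{k,1}$ and its running average tend to infinity, which proves the first claim.

Under random sampling, the round lengths are i.i.d. with mean 25, so $\ell_T/T\to1/25$ almost surely. The rate follows from (11) and $\bar w_{T,1}\ge w_{T,1}/T$. ∎

The next lemma bounds the preconditioner regardless of how many steps have been taken. Let $K_j=\max\{\Lambda_{j-1},\Lambda_j\}$, so that $(K_1,\dots,K_5)=(1,\lambda^5,\lambda^{10},\lambda^{15},\lambda^{15})$.

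> **Lemma 1 (Flow bound).** Let $U\ge\epsilon$ and $b\ge B$. If $w_{k,j}\le U$ for all $k\le t$, and $I_j(t)\le bK_jU^2$, then
> $$F_j(t)\le4bK_jU^2\qquad\text{and}\qquad\bar A_{t,j}\le3bK_jU.$$

*Proof.* The case $t=0$ is immediate. For $t\ge1$, use (9) and sum by parts. Since $A_{k,j}$ is non-decreasing and the coordinates are non-negative,
$$F_j(t)-I_j(t)=\sum_{k\le t}A_{k,j}(w_{k,j}-w_{k+1,j})\le UA_{t,j}\le U\bar A_{t,j}. \tag{12}$$

Now consider a step on any example $i$, with residual $r>0$. By (2), $A_{k,i}\ge\Lambda_ir$ and $A_{k,i+1}\ge\delta_i\Lambda_ir$. Hence (9) gives $\varphi_k\ge\omega\Lambda_ir^2/2$, and so
$$g_{k,i}^2\le\tfrac2\omega\Lambda_i\varphi_k,\qquad g_{k,i+1}^2\le\tfrac2\omega\Lambda_i\delta_i\varphi_k.$$
Summing over the steps that affect coordinate $j$,
$$\bar A_{t,j}\le\epsilon+\sqrt{\tfrac2\omega K_j\big(I_j(t)+F_j(t)\big)}.$$
Let $a=\bar A_{t,j}/(K_jU)$. By (12), $F_j(t)\le(b+a)K_jU^2$. Therefore
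$$a\le1+\sqrt{\tfrac2\omega(2b+a)}\le1+\tfrac1\omega+b+\tfrac a2 .$$
This gives $a\le2b+4/\omega\le3b$, and both claims follow. ∎

*Proof of Proposition 1.* We first bound what each coordinate has accumulated before the large value reaches it. We then follow that value around the cycle. All numerical inequalities below follow from (8).

**Step 1: coordinates not yet reached.** For $j=2,\dots,5$,
$$w_{k,j}\le V\quad\text{for all }k\le t_{j-1}. \tag{13}$$
For $j=2$, this follows from (a), because example 1 is not sampled strictly between $t_0$ and $t_1$. For $j>2$, it holds for $k\le t_{j-2}$ by (10) and induction. It persists up to $t_{j-1}$, because steps $t_{j-2},\dots,t_{j-1}-1$ do not sample example $j-1$.

By (b), $F_1(t_1-1)=F_1(t_0)\le4BK_1V^2$. For $j=2,\dots,5$ in turn, apply Lemma 1 to coordinate $j$ with $t=t_{j-1}-1$, $U=V$ and $b=4^{j-1}B$. The required bound on $I_j$ is the previous bound on $F_{j-1}$, since $K_{j-1}\le K_j$. Steps $t_{j-1},\dots,t_j-1$ do not sample example $j$, so we obtain
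$$F_j(t_j-1)=F_j(t_{j-1}-1)\le4^jBK_jV^2,\qquad \bar A_{t_{j-1}-1,\,j}\le CK_jV. \tag{14}$$

**Step 2: the first coordinate at most doubles before $t_5$.** Let $W=w_{t_1,1}$. Coordinate 1 does not decrease between $w_{t_0+1}$ and $w_{t_1}$. By (a) and (c), we get $W\ge\lambda^6V$ and $w_{k,1}\le W$ for $k\le t_1$.

The residual at step $t_1$ is at least $W-V\ge W/2$, so $A_{k,1}\ge W/2$ for all $k\ge t_1$. By (14),
$$I_1(t_5-1)\le\delta C\lambda^{15}V^2\le CW^2/\lambda^4\le W^2/2.$$
By (9), the increases of coordinate 1 during steps $t_1,\dots,t_5-1$ therefore total at most $W$. Hence all coordinates of $w_1,\dots,w_{t_5}$ are at most $2W$. Lemma 1 with $t=t_5-1$, $U=2W$ and $b=B$ gives
$$F_1(t_5)=F_1(t_5-1)\le4B(2W)^2,\qquad \bar A_{t_5-1,1}\le6BW. \tag{15}$$

**Step 3: the large value travels down the chain.** We show by induction that $w_{t_j,j}\ge\rho^{j-1}W$ for $j=1,\dots,5$. The case $j=1$ is the definition of $W$. Assume the claim for some $j\le4$, and let $k=t_j$. By (13), the residual satisfies
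$$r\ge\rho^{j-1}W-V\ge\tfrac12\rho^{j-1}W\ge C\lambda^5V.$$
By (2), (14) and $K_{j+1}\le\lambda^5\Lambda_j$,
$$A_{k,j}\ge\Lambda_jr,\qquad A_{k,j+1}\le\bar A_{k-1,j+1}+\Lambda_jr\le2\Lambda_jr.$$
Coordinate $j+1$ therefore increases by
$$\omega_kr\,\frac{A_{k,j}}{A_{k,j}+A_{k,j+1}}\ge\frac{\omega r}3\ge\rho^jW. \tag{16}$$
It does not decrease before step $t_{j+1}$, which completes the induction. The gradient at step $t_4$ also gives $A_{t_4,5}\ge\frac12\lambda^{15}\rho^3W$.

**Step 4: the last equation amplifies it.** At $k=t_5$, the residual satisfies $2W\ge r\ge\rho^4W-2\delta W\ge\frac12\rho^4W$. By (15),
$$A_{k,1}\le6BW+2\delta W\le\tfrac12\lambda\rho^3W\le\delta^2A_{k,5}.$$
Coordinate 1 therefore increases by
$$\frac{\omega_kr}{\delta}\cdot\frac{\delta^2A_{k,5}}{A_{k,1}+\delta^2A_{k,5}}\ge\frac{\omega\rho^4\lambda^7W}4\ge\lambda^6\cdot2W. \tag{17}$$

This step increases no other coordinate. So $t_5$ has scale $V'=2W\ge\lambda^6V$, where (a) follows from Step 2, (b) from (15), and (c) from (17).

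Finally, $w_{k,1}\ge\lambda^6V$ for $t_0<k\le t_1$. For $t_j<k\le t_{j+1}$ with $1\le j\le4$, (10) and Step 3 give $w_{k,1}\ge w_{k,j+1}\ge\rho^4W\ge V$. ∎

## B Proofs for the critical dimension

*Proof of Theorem 2.* Expanding the update, and using convexity and (3),
$$\|w_{k+1}-w^*\|^2_{A_k}\le\|w_k-w^*\|^2_{A_k}-\theta\eta_kh_k. \tag{18}$$
Define
$$\Phi_k=\epsilon^{d-3}\,\frac{\|w_{k+1}-w^*\|_{A_k}^2}{\det A_k},\qquad S_k=\epsilon^2+\sum_{s\le k}\|g_s\|^2,$$
so that $\Phi_0=R^2/\epsilon^2$. All entries of $A_k$ lie in $[\epsilon,\sqrt{2S_k}]$. Since $d\le3$,
$$\frac{\det A_k}{\min_jA_{k,j}}\le\big(\max_jA_{k,j}\big)^{d-1}\le2\epsilon^{d-3}S_k. \tag{19}$$
This is the only place where the dimension enters.

Each entry $A_{k,j}/\det A_k=1/\prod_{l\ne j}A_{k,l}$ is non-increasing in $k$. Combining this with (18), (3) and (19) gives
$$\Phi_k\le\Phi_{k-1}-\frac{\theta\omega}{2L}\,\frac{h_k}{S_k},\qquad\|w_{k+1}-w^*\|^2\le2S_k\Phi_k. \tag{20}$$
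The first inequality implies $\Phi_k\le\Phi_0$ and $\sum_kh_k/S_k\le2L\Phi_0/(\theta\omega)$. The second then gives
$$\|g_k\|^2\le L^2\|w_k-w^*\|^2\le2qS_{k-1},$$
so $S_k\le(1+2q)S_{k-1}$. Consequently, for every $T$,
$$\log\frac{S_T}{S_0}\le\sum_{k\le T}\frac{\|g_k\|^2}{S_{k-1}}\le2L(1+2q)\sum_{k\le T}\frac{h_k}{S_k}\le M.$$
Thus $S_T\le\epsilon^2e^M$. Substituting this into (20) and into the bound on $\sum_kh_k/S_k$ proves both claims. ∎

*Proof of Theorem 3.* Since $c>\frac12$, we have $\bar\omega<1$. Take $\rho=\min\{\omega/6,\,1-\bar\omega\}$ in (8). On $\mathbb R^4$, keep $f_1,f_2,f_3$ from (5), and let
$$f_4(v)=\tfrac{\Lambda_4}2v_4^2,\qquad f_5(v)=\tfrac12(v_4-\delta v_1)^2.$$
The residuals of examples 1, 2, 3 and 5 sum to $(1-\delta)v_1$, so (11) still holds.

Start at $(\lambda^6\epsilon,0,0,0)$, and consider the cyclic order $1,\dots,5,1,\dots$. We claim that each cycle begins with, for some $V\ge\epsilon$:

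- first coordinate $W\ge\lambda^6V$;
- all other coordinates in $[0,V]$;
- $\bar A_j\le C\Lambda_jV$ for $j=1,\dots,4$, where we omit the time index.

This holds initially with $V=\epsilon$. Assume it at the start of a cycle.

For $j=1,2,3$, the step on example $j$ has residual $r\in[\frac12\rho^{j-1}W,\,W]$. Coordinate $j+1$ has not yet been affected in this cycle, so $A_j\ge\Lambda_jr$ and $A_{j+1}\le C\lambda^5\Lambda_jV+\Lambda_jr\le2\Lambda_jr$. As in (16), coordinate $j+1$ rises to at least $\rho^jW$. The two coordinates move towards each other without crossing, so they stay in $[0,W]$.

The step on example 4 makes $A_4\ge\lambda^{15}\rho^3W$. It multiplies coordinate 4 by $1-\omega_k\ge\rho$, leaving it at least $\rho^4W$.

The step on example 5 then has residual in $[\frac12\rho^4W,\,W]$, and $A_1\le CV+2W\le3W\le\delta^2A_4$. As in (17), coordinate 1 rises to at least $\lambda^6W$. Coordinate 4 decreases but remains non-negative.

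Each $\bar A_j$ has grown by at most $3\Lambda_jW$ during the cycle, so now $\bar A_j\le4\Lambda_jW$. The claim therefore holds for the next cycle with $V$ replaced by $W$.

Under random sampling, the first $T$ indices follow the cyclic order with probability $5^{-T}$. On this event, with $\ell=\lfloor(T-1)/5\rfloor$, all first coordinates are non-negative and $w_{5\ell+1,1}\ge\lambda^{6(\ell+1)}\epsilon\ge\lambda^T\epsilon$. Hence $\bar w_{T,1}\ge\lambda^T\epsilon/T$, and (11) gives the result. ∎

## C Proofs for capped step-sizes

*Proof of Theorem 4.* In this appendix, let $\delta=n^{-2}$ and
$$y_{k,j}=1-\langle x_j,w_k\rangle,\qquad r_k=(y_{k,i_k})_+,\qquad S_k=\Big(1+\sum_{s\le k}r_s^2\Big)^{1/2}.$$
Then $g_k=-r_kx_{i_k}$. If $r_k>0$, the lower bound in (4) applies before capping, because the loss is quadratic until the residual reaches zero. By (2), $\|x_{i_k}\|^2_{A_k^{-1}}\le\|x_{i_k}\|_1/r_k\le2/r_k$. Therefore
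$$\eta_k\ge\min\{\eta_{\max},\ \omega r_k/2\}. \tag{21}$$

**Unseen examples.** Let $j\notin\{i_1,\dots,i_k\}$. For all $s\le k$ and all $l$, we have $|g_{s,j}|=\delta r_s\le|g_{s,l}|$. So $A_{k,j}$ is the smallest entry of $A_k$. Since $\epsilon\le\delta$, it also satisfies $A_{k,j}\le\sqrt2\,\delta S_k$. With $i=i_k$,
$$y_{k+1,j}-y_{k,j}=\eta_kr_k\Big(\frac\delta{A_{k,i}}+\frac\delta{A_{k,j}}-\sum_{l\ne i,j}\frac{\delta^2}{A_{k,l}}\Big)\ge\eta_kr_k\frac{\delta(1-n\delta)}{A_{k,j}}\ge\frac{\eta_kr_k}{2S_k}.$$
Every such $j$ thus satisfies
$$y_{k+1,j}\ge z_k:=1+\sum_{s\le k}\frac{\eta_sr_s}{2S_s},$$
and $z_k$ is non-decreasing. We claim that
$$z_k\ge\tfrac14\min\Big\{\eta_{\max},\ \omega\big(1+\tfrac{\omega^2}{16}\big)^{m_k/2}\Big\}. \tag{22}$$

**Before the cap is reached.** Suppose that $\omega r_s/2\le\eta_{\max}$ for all $s\le k$. Since $r_s^2/S_s\ge S_s-S_{s-1}$, (21) gives
$$z_s\ge1+\tfrac\omega4(S_s-1)\ge\tfrac\omega4S_s\quad\text{for }0\le s\le k. \tag{23}$$
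If step $s$ samples a new example, then $r_s\ge z_{s-1}\ge\frac\omega4S_{s-1}$. Hence $S_k^2\ge(1+\omega^2/16)^{m_k}$, and (22) follows from (23).

**Once the cap is reached.** Otherwise, let $s\le k$ be the first step with $\omega r_s/2>\eta_{\max}$. Then (23) holds at $s-1$. If $S_{s-1}\ge r_s$, it gives $z_{s-1}\ge\eta_{\max}/2$. If $S_{s-1}<r_s$, then $S_s\le\sqrt2\,r_s$, and (21) gives $z_s\ge\eta_{\max}/(2\sqrt2)$. In both cases (22) holds.

There are $n-m_k$ unseen examples, so $f(w_{k+1})\ge\frac{n-m_k}{2n}z_k^2$. This proves the first bound.

For the second, write $T=2t$. At least $n/2$ examples are unseen after $T$ steps. Each has positive residual throughout, and residual at least $z_t$ at $w_{t+1},\dots,w_T$. Its residual at $\bar w_T$ is therefore at least $z_t/2$, which gives $f(\bar w_T)\ge z_t^2/16$.

The expected number of repeated indices among the first $t$ steps is at most $t^2/n\le t/4$. By Markov's inequality, $m_t\ge t/2=T/4$ with probability at least $\frac12$. Applying (22) on this event completes the proof. ∎

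## D Proofs for the anchored update

*Proof of Theorem 5.* We may assume $D>0$. Let $u=w^*-w_1$, $G_k=\sum_{s\le k}\eta_sg_s$ and $\tau_k=\mathrm{Tr}(A_k)$. By induction, (7) is equivalent to $w_{k+1}=w_1-P_k^{-1}G_k$. The matrices $P_k$ are non-decreasing, and
$$P_k\succeq\tfrac{\tau_k}dI,\qquad\|u\|^2_{P_k}\le2D^2\tau_k.$$

Define $E_k=\|G_k\|^2_{P_k^{-1}}+2\langle G_k,u\rangle$. Let $E_k'$ be the same expression with $P_{k-1}$ in place of $P_k$, so that $E_k\le E_k'$. We have $P_{k-1}^{-1}G_{k-1}+u=w^*-w_k$, and (3) holds with $P_{k-1}$ in place of $A_k$. Hence
$$E_k'=E_{k-1}-2\eta_k\langle g_k,w_k-w^*\rangle+\eta_k^2\|g_k\|^2_{P_{k-1}^{-1}}\le E_{k-1}-\theta\eta_kh_k. \tag{24}$$
Since $E_0=0$, every $E_k$ is non-positive. It follows that
$$\|w_{k+1}-w^*\|_{P_k}^2=E_k+\|u\|^2_{P_k}\le2D^2\tau_k,$$
which gives $\|w_{k+1}-w^*\|^2\le2dD^2$.

Completing the square also gives $E_t'\ge-\|u\|^2_{P_{t-1}}\ge-2D^2\tau_{t-1}$. By (3), $\eta_kh_k\ge\omega\tau_{k-1}h_k/(dL)$. Summing (24), we obtain for every $t$,
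$$Q_t:=\sum_{k\le t}\tau_{k-1}h_k\le\alpha_0\,\tau_{t-1},\qquad\text{where }\alpha_0=\frac{2dLD^2}{\theta\omega}.$$

Let $H=\sum_{k\le T}h_k$. Summation by parts and the inequality $1-1/x\le\log x$ give
$$H=\frac{Q_T}{\tau_{T-1}}+\sum_{t<T}Q_t\Big(\frac1{\tau_{t-1}}-\frac1{\tau_t}\Big)\le\alpha_0\Big(1+\log\frac{\tau_{T-1}}{\tau_0}\Big).$$
We have $\tau_0=d\epsilon$. By (2) and Cauchy–Schwarz, $\tau_{T-1}\le d\epsilon+\sqrt{2dLH}$. Setting $x=H/\alpha_0$ and $b=2LD/(\epsilon\sqrt{\theta\omega})$, we get $x\le1+\log(1+b\sqrt x)$. If $x\ge1$, this implies
$$x\le1+\log(1+b)+\tfrac12\log x\le1+\log(1+b)+\tfrac12(x-1).$$
In all cases, $x\le1+2\log(1+b)$, which is the claimed bound. ∎
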